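# A Sharp Average Bound on the Number of Local Maximizers in the Legendre–Fenchel Conjugate of a Product of Quadratic Forms

Claude

*Autonomous unpublished manuscript*

**Abstract** Xia reduced the conjugate of a product of two positive-definite quadratic forms to a univariate problem and asked about more factors. We consider $m\ge2$ factors in $n\ge2$ variables. When the normalized exponents of the factors are uniformly distributed on the simplex, we prove that the problem defining the conjugate has on average at most $M=\binom{m+n-2}{m-1}$ local maximizers. The matrices are arbitrary, and the bound is sharp for all $m$ and $n$. It also holds for the strict local minimizers of the product on a sphere, counted up to sign. With equal exponents the count can exceed $M$ by a factor exponential in $m$. Even then, the proof gives a sampling rule that approximates the conjugate, with high probability, in a number of trials independent of the condition numbers.

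**Keywords** Legendre–Fenchel conjugate · Quadratic form · Local maximizer · Multiplicative programming

## 1 Introduction

A function $h$ on $\mathbb R^n$ has the Legendre–Fenchel conjugate

$$h^*(x)=\sup_{y\in\mathbb R^n}\{x^Ty-h(y)\}.$$

A positive-definite quadratic form is conjugated by inverting its matrix. No comparable rule is available for the generally nonconvex product

$$f(y)=\prod_{i=1}^m\tfrac12\,y^TA_iy,$$

where $A_1,\dots,A_m$ are positive definite. Hiriart-Urruty [10] asked for $f^*$ when $m=2$. Zhao treated convex products, first of two factors [16] and then of finitely many [17]. Xia removed the convexity assumption for two factors.

**Theorem 1.1** ([15]) *Let $m=2$ and $x\ne0$. Then*

$$f^*(x)=\max_{\alpha>0}\,3\alpha^{1/3}\left(\frac{x^T(A_1+\alpha A_2)^{-1}x}{4}\right)^{2/3},$$

*and $x^Ty-f(y)$ has at most $2n-1$ stationary points.*

(Lemma 2.3 of [15] prints $n-1$; its proof gives $2n-1$.) Xia closed by asking whether the approach extends to finitely many factors. The passage to $m-1$ parameters is a standard device of multiplicative programming [11]. The difficulty is to control the local maximizers of the resulting problem and to locate the best one.

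The known general bound is algebraic. It was obtained for the Behrens–Fisher problem in statistics, which also minimizes a weighted product of positive quadratics.

**Theorem 1.2** ([3, 5]) *For generic data, the restriction of $\prod_i(y^TA_iy)^{w_i}$ to the hyperplane $x^Ty=1$ has exactly*

$$D=[z^{n-1}]\frac{(1-z)^{n-1}}{(1-2z)^m}=\sum_j2^j\binom{m-1}{j}\binom{n-1}{j}$$

*complex critical points outside the zeros of the factors.*

On a sphere, the theory of [5] gives the coefficient $[z^{n-1}](1-z)^n(1-2z)^{-m-1}$, which has order $n^m$ for fixed $m$. These counts do not distinguish local optima from saddle points or nonreal solutions. On the computational side, grid methods such as [8] use a number of subproblems that grows with the range of the factors. Methods of real algebraic geometry such as [9] avoid this dependence, at a cost of $n^{O(m)}$ arithmetic operations.

In this paper we show that the relevant number for local optima is

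$$M=\binom{m+n-2}{m-1}.$$

For $w$ in the open probability simplex, put

$$f_w(y)=\prod_{i=1}^m\left(\tfrac12\,y^TA_iy\right)^{mw_i},$$

so that equal weights give $f$. We prove the following for $m,n\ge2$.

1. For all positive-definite $A_i$ and all $x\ne0$, the number of local maximizers of $x^Ty-f_w(y)$, averaged uniformly over $w$, is at most $M$. The same bound holds for the strict local minimizers of $f_w$ on the unit sphere, counted up to sign. Both bounds are sharp (Theorem 2.1).
2. The averaging cannot be omitted. With equal weights there can be seven local maximizers when $m=n=3$, where $M=6$. In higher dimensions the excess can be exponential in $m$ (Theorem 2.2).
3. For equal weights and $0<\varepsilon\le1/8$, an explicit sampling rule gives $f^*(x)$ within a factor $e^\varepsilon$, with probability at least $1-\theta$, in $\lceil M(41/\varepsilon)^{(m-1)/2}\log(1/\theta)\rceil$ trials. Each trial solves two linear systems (Theorem 2.3).

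For $m=n$, the numbers $M$ and $D$ grow like $4^n$ and $(3+2\sqrt2)^n$, up to polynomial factors. For fixed $m$, the number $M$ has order $n^{m-1}$, one power below the algebraic count on the sphere.

Counting critical points by integrating a Jacobian goes back to total curvature arguments such as [6]. We also use the density of zeros of complex Gaussian systems, as in [7, 12]. The new step is a pointwise comparison: at a strict local maximizer, the Hessian determinant of the reduced problem is bounded by a fixed multiple of such a density.

## 2 Main Results

Throughout, $m,n\ge2$, $r=m-1$ and $d=n-1$. Unless positive definiteness is stated, the $A_i$ are nonzero real positive-semidefinite matrices with positive-definite sum. Write $q_i(y)=y^HA_iy$ for $y\in\mathbb C^n$, where $y^H$ is the conjugate transpose.

Let $\Delta=\{w\in\mathbb R^m:w_i>0,\ \sum_iw_i=1\}$. In the coordinates $w_1,\dots,w_r$, the uniform distribution on $\Delta$ has density $r!$. Vectors $s,v,h$ with $r$ coordinates are always given an $m$th coordinate equal to zero.

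Fix a nonzero real positive-semidefinite matrix $C$, and define

$$R_w(y)=\frac{y^TCy}{\prod_iq_i(y)^{w_i}}.$$

We regard $R_w$ as a function on the real lines through the origin on which all $q_i$ are positive. Its maximizers are counted as lines. The choice $C=xx^T$ will give the conjugate, and $C=I$ gives minimization of the product on the sphere.

For $s\in\mathbb R^r$, put $A(s)=\sum_ie^{s_i}A_i$ and

$$J_w(s,y)=\frac{y^TCy}{y^TA(s)y}\prod_{i=1}^m\left(\frac{e^{s_i}}{w_i}\right)^{w_i},\qquad p_w(s)=\lambda(s)\prod_{i=1}^m\left(\frac{e^{s_i}}{w_i}\right)^{w_i},$$

where $\lambda(s)>0$ is the largest eigenvalue of $A(s)^{-1}C$. The arithmetic–geometric mean inequality and the Rayleigh principle give

$$J_w(s,y)\le R_w(y),\qquad J_w(s,y)\le p_w(s).\tag{1}$$

If $y^TCy>0$, the first inequality is an equality exactly when $s=s_w(y)$, where

$$s_w(y)_i=\log\frac{w_i}{q_i(y)}-\log\frac{w_m}{q_m(y)}.\tag{2}$$

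The second is an equality exactly when $y$ is an eigenvector for $\lambda(s)$. Let $U$ be the open set on which this eigenvalue is simple. On $U$, both $\lambda(s)$ and its eigenline $y(s)$ are analytic. If $C=xx^T$, then $U=\mathbb R^r$ and $\lambda(s)=x^TA(s)^{-1}x$.

**Lemma 2.1** (a) *Let $y$ be a local maximizer of $R_w$ and let $s=s_w(y)$. Then $y$ is an eigenvector for $\lambda(s)$. If $s\in U$, then $s$ is a local maximizer of $p_w$. The map $y\mapsto s_w(y)$ is a bijection from the strict local maximizers of $R_w$ to the strict local maximizers of $p_w$ in $U$.*

(b) *Let the $A_i$ be positive definite, $x\ne0$ and $C=xx^T$. The local maximizers of $x^Ty-f_w(y)$ correspond bijectively to those of $R_w$, with strictness preserved. Moreover,*

$$f_w^*(x)=c_m\Big(\max_sp_w(s)\Big)^{m/(2m-1)},\qquad c_m=\frac{2m-1}{2m}\left(\frac{2^{m-1}}m\right)^{1/(2m-1)}.\tag{3}$$

*Proof* (a) The zero set of $y^TCy$ has empty interior, so $R_w(y)>0$. For $y'$ near $y$,

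$$J_w(s,y')\le R_w(y')\le R_w(y)=J_w(s,y).$$

Thus $y$ is a local, and hence a global, maximizer of a Rayleigh quotient. If $y$ is strict, the largest eigenvalue must be simple, so $s\in U$. For $s\in U$ and $s'$ near $s$,

$$p_w(s')=J_w(s',y(s'))\le R_w(y(s'))\le R_w(y)=p_w(s).$$

When $y$ is strict, equality forces $y(s')=y$ and then $s'=s$.

Conversely, let $s\in U$ be a strict local maximizer of $p_w$, and put $y=y(s)$. By (1), $s$ is a local maximizer of $J_w(\cdot,y)$. Differentiation gives $e^{s_i}q_i(y)=w_i\,y^TA(s)y$. Hence all $q_i(y)>0$ and $s=s_w(y)$. For $y'$ near $y$,

$$R_w(y')=J_w(s_w(y'),y')\le p_w(s_w(y'))\le p_w(s)=R_w(y),$$

and equality forces $s_w(y')=s$ and $y'=y$.

(b) A stationary point of $x^Ty-f_w(y)$ is nonzero and satisfies $x^Ty=2mf_w(y)>0$. On each ray with $x^Ty>0$, the function $\tau x^Ty-\tau^{2m}f_w(y)$ has one stationary point $\tau>0$. This point is its maximizer and depends continuously on the ray. The maximum equals $c_mR_w(y)^{m/(2m-1)}$. This gives the bijection. Formula (3) follows because (1) and its equality cases imply $\max R_w=\max p_w$. $\square$

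Define two Hermitian forms in $v\in\mathbb C^r$, which we identify with their matrices:

$$S_w(v)=\min_{\mu\in\mathbb C}\sum_{i=1}^mw_i|v_i-\mu|^2,\qquad N_{s,y}(v)=\frac{\min_{\eta\in\mathbb C^n}\sum_{i=1}^me^{s_i}q_i(v_iy-\eta)}{y^HA(s)y}.\tag{4}$$

Here $y\in\mathbb C^n\setminus\{0\}$, and $N_{s,y}$ is real when $y$ is real. The matrix of $S_w$ is $(w_i\delta_{ij}-w_iw_j)_{i,j\le r}$, with determinant $w_1\cdots w_m$. Neither form involves $C$.

**Lemma 2.2** *Let $y$ be a local maximizer of $R_w$ and let $s=s_w(y)$. Then $N_{s,y}\succeq\frac12S_w$. If $s\in U$, then also*

$$0\preceq-\nabla^2\log\lambda(s)\preceq N_{s,y}.$$

*Proof* After a real linear change of variables and a scaling of $y$, we may assume $A(s)=I$ and $\|y\|=1$. Then $e^{s_i}q_i(y)=w_i$ and $Cy=\lambda(s)y$. Since $C\succeq0$, it follows that $C\succeq\lambda(s)yy^T$.

Fix a real direction $v$. Adding a constant to all $m$ coordinates of $v$ changes neither the forms (4) nor the expression $J_w(s+\tau v,\cdot)$. For this computation we may therefore assume $\sum_iw_iv_i=0$. Put $b=\sum_iv_ie^{s_i}A_iy$. Then $y^Tb=0$, and the second minimum in (4) is attained at $\eta=b$. Consequently,

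$$N_{s,y}(v)=S_w(v)-\|b\|^2\le S_w(v).\tag{5}$$

For $y_\tau=y-\tau b$ we have $y_\tau^TCy_\tau\ge\lambda(s)$ and

$$y_\tau^TA(s+\tau v)y_\tau=1+\frac{\tau^2}2\big(S_w(v)-2\|b\|^2\big)+O(\tau^3).$$

By (5), this gives

$$\log J_w(s+\tau v,y_\tau)\ge\log J_w(s,y)-\frac{\tau^2}2\big(2N_{s,y}(v)-S_w(v)\big)+O(\tau^3).\tag{6}$$

For small $\tau$, the left side is at most $\log R_w(y_\tau)\le\log J_w(s,y)$. Hence $2N_{s,y}\succeq S_w$.

The left side of (6) is also at most $\log p_w(s+\tau v)$. If $s\in U$, then $s$ is a local maximizer of the smooth function $\log p_w$, whose Hessian is that of $\log\lambda$. Thus (5) and (6) yield

$$0\preceq-\nabla^2\log\lambda(s)\preceq2N_{s,y}-S_w\preceq N_{s,y}.\qquad\square$$

We next compare $\det N_{s,y}$ with the density generated by the following rule.

**Sampling rule** One trial has three steps.

1. Draw $\omega$ uniformly from $\Delta$.
2. Given $\omega$, draw labels $i_1,\dots,i_d$ independently from the distribution $\omega$. Then draw independent centered circular complex Gaussian vectors $g_j\in\mathbb C^n$ with covariances $A_{i_j}$.
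3. Solve $g_1^Hy=\dots=g_d^Hy=0$. The trial *succeeds* if the solutions form a complex line on which all $q_i$ are positive. In that case, output $s=s_\omega(y)$ as defined by (2).

Let $M_0$ be the number of vectors $k\in\mathbb Z_{\ge0}^m$ such that

$$\sum_{i=1}^mk_i=d,\qquad\sum_{i\in I}k_i<\operatorname{rank}\sum_{i\in I}A_i\quad\text{for every nonempty }I\subseteq\{1,\dots,m\}.\tag{7}$$

Always $M_0\le M$, with equality for positive-definite $A_i$.

**Lemma 2.3** *A trial succeeds with probability at most $M_0/M$, and almost surely if the $A_i$ are positive definite. On the event of success, the output has a density $\sigma$ whose integral is the probability of success and which satisfies*

$$r!\,\det N_{s,y}\le M\sigma(s)\qquad\text{for all }s\in\mathbb R^r,\ y\in\mathbb C^n\setminus\{0\}.\tag{8}$$

*Proof* Let $k_i$ be the number of labels equal to $i$. Each of the $M$ possible vectors $k$ has probability

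$$r!\int_\Delta\frac{d!}{\prod_ik_i!}\prod_i\omega_i^{k_i}\,d\omega=\frac{r!\,d!}{(r+d)!}=\frac1M.$$

Suppose that the inequality in (7) fails for some $I$. The vectors with labels in $I$ lie in the range of $\sum_{i\in I}A_i$. They are therefore either dependent or span that range. In the latter case $q_i(y)=0$ for $i\in I$, so the trial fails in both cases. If the $A_i$ are positive definite, the $g_j$ are almost surely linearly independent, and the trial succeeds.

We now compute the density. Work in the chart $y_n=1$. For $A\succeq0$ with $y^HAy>0$, define a Hermitian form on $\{\eta\in\mathbb C^n:\eta_n=0\}$ by

$$L_A(\eta)=\frac{\min_{c\in\mathbb C}(\eta-cy)^HA(\eta-cy)}{y^HAy}.$$

We use the Kac–Rice formula in the following form [2, Theorem 6.2 and Proposition 6.5]. Let $Z$ be a smooth Gaussian map from an open subset of $\mathbb R^k$ to $\mathbb R^k$, with each $Z(y)$ nondegenerate. Almost surely its zeros are nonsingular. Their intensity at $y$ is the density of $Z(y)$ at zero, multiplied by $\mathbb E[\,|\det Z'(y)|\mid Z(y)=0]$.

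Apply this, with the labels fixed, to $Z(y)=(g_j^Hy)_{j\le d}$ on the set where all $q_i(y)>0$. The variable $g_j^Hy$ has density $1/(\pi q_{i_j}(y))$ at zero, and

$$\mathbb E\big[\,|g_j^H\eta|^2\mid g_j^Hy=0\big]=q_{i_j}(y)L_{A_{i_j}}(\eta).$$

The real Jacobian is the squared modulus of the complex Jacobian. The intensity is therefore $\pi^{-d}\,\mathbb E|\det X|^2$, where the rows of $X$ are independent linear forms with second moments $L_{A_{i_j}}$.

After averaging over the labels, these rows are independent and identically distributed with second moment $\sum_i\omega_iL_{A_i}$. Expanding the determinant shows that, given $\omega$, the density of $y$ on the event of success is

$$d!\,\pi^{-d}\det\Big(\sum_i\omega_iL_{A_i}\Big).\tag{9}$$

The same argument in the other charts shows that success with $y_n=0$ has probability zero. It also applies when all $g_j$ have the single covariance $A(s)$. By unitary invariance, $d!\,\pi^{-d}\det L_{A(s)}$ is thus the density of the line through a uniform point of the unit sphere for the inner product $A(s)$.

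For fixed $y$, the inverse of $\omega\mapsto s_\omega(y)$ is $\omega_i=e^{s_i}q_i(y)/y^HA(s)y$, and its Jacobian matrix is $S_\omega$. To change variables in (9), consider the Hermitian form

$$H(v,\eta)=\frac{\min_{\mu\in\mathbb C}\sum_ie^{s_i}q_i\big((v_i-\mu)y+\eta\big)}{y^HA(s)y},\qquad v\in\mathbb C^r,\quad\eta_n=0.$$

The numbers $v_i-\mu$ range over all of $\mathbb C^m$, and $\eta-\mu y$ ranges over all of $\mathbb C^n$. Hence

$$\begin{aligned}H(v,0)&=S_\omega(v),&\min_vH(v,\eta)&=\sum_i\omega_iL_{A_i}(\eta),\\ H(0,\eta)&=L_{A(s)}(\eta),&\min_\eta H(v,\eta)&=N_{s,y}(v).\end{aligned}$$

Both diagonal blocks of $H$ are positive definite, and the two minima are their Schur complements. Computing $\det H$ in both ways gives

$$\det S_\omega\cdot\det\Big(\sum_i\omega_iL_{A_i}\Big)=\det L_{A(s)}\cdot\det N_{s,y}.$$

The joint density of $(s,y)$ is therefore $r!\det N_{s,y}\cdot d!\,\pi^{-d}\det L_{A(s)}$. Integrating over $y$, we obtain

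$$\sigma(s)=r!\,\mathbb E_y\det N_{s,y},\tag{10}$$

where $y$ is uniform on the complex unit sphere for $A(s)$.

It remains to bound one value of $\det N_{s,y}$ by this average. Let $Z_i(y)\in(\mathbb C^n)^m$ have $e^{s_i/2}A_i^{1/2}y$ in position $i$ and zero elsewhere. Let $\Pi$ be the orthogonal projection onto the orthogonal complement of $\{\sum_iZ_i(\eta):\eta\in\mathbb C^n\}$. On the unit sphere, $N_{s,y}$ is the Gram matrix of $\Pi Z_1(y),\dots,\Pi Z_r(y)$. Thus

$$\det N_{s,y}=\|\Pi Z_1(y)\wedge\dots\wedge\Pi Z_r(y)\|^2.$$

This is a sum of squared moduli of homogeneous polynomials of degree $r$ in $y$.

The space of such polynomials has dimension $\binom{n+r-1}r=M$. If $Q_1,\dots,Q_M$ is an orthonormal basis in $L^2$ of the sphere, then $\sum_j|Q_j(y)|^2$ is unitarily invariant and hence equals $M$. By the Cauchy–Schwarz inequality, every polynomial $Q$ in the space satisfies $|Q(y)|^2\le M\,\mathbb E|Q|^2$ on the sphere. Together with (10), this proves (8). $\square$

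These lemmas give the main theorem.

**Theorem 2.1** *Let $\nu(w)$ be the number of strict local maximizers of $R_w$, and let $w$ be uniform on $\Delta$. Then*

$$\mathbb E\,\nu(w)\le M_0\le\binom{m+n-2}{m-1}.$$

*If $C$ has rank one, then for almost every $w$ all local maximizers are strict. For every $m,n\ge2$ and every nonzero $C\succeq0$, the supremum of $\mathbb E\,\nu(w)$ over positive-definite $A_1,\dots,A_m$ equals $\binom{m+n-2}{m-1}$.*

*Proof* Put $u=-\log\lambda$ on $U$. The critical point equation for $p_w$ is $\nabla u(s)=(w_1,\dots,w_r)$. Let $\Omega$ be the Borel set of those $s\in U$ for which $\nabla u(s)$ represents a point $w\in\Delta$ and $s$ is a strict local maximizer of that $p_w$. By Lemma 2.1, $\nu(w)$ is the number of preimages of $w$ in $\Omega$ under $\nabla u$. The area formula and Lemmas 2.2 and 2.3 give

$$\mathbb E\,\nu(w)=r!\int_\Omega\det\nabla^2u(s)\,ds\le r!\int_\Omega\det N_{s,y(s)}\,ds\le M\int_{\mathbb R^r}\sigma(s)\,ds\le M_0.$$

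If $C$ has rank one, then $U=\mathbb R^r$. By Sard's theorem, all critical points of $p_w$ are nondegenerate for almost every $w$. Lemma 2.1(a) then shows that every local maximizer of $R_w$ is strict.

For sharpness, choose generic real linear forms $\ell_{ij}$, with $1\le i\le m$ and $0\le j\le d$. Any $n$ of them are independent, and $y^TCy>0$ on each line defined by $d$ of them. For $\epsilon>0$ put

$$q_i(y)=\sum_{j=0}^d\epsilon^{2j}\ell_{ij}(y)^2.\tag{11}$$

These forms are positive definite.

Let $k\in\mathbb Z_{\ge0}^m$ have sum $d$. The $d$ equations $\ell_{ij}=0$, $j<k_i$, define a line spanned by a vector $y_k$. No other $\ell_{ij}$ vanishes on this line, so the $M$ lines are distinct. On an affine hyperplane through $y_k$ transverse to the line, use the coordinates

$$\xi_{ij}=\epsilon^{j-k_i}\ell_{ij}(y),\qquad j<k_i.$$

As $\epsilon\to0$, we have $y\to y_k$ and

$$\epsilon^{-2k_i}q_i(y)\longrightarrow\ell_{ik_i}(y_k)^2+\sum_{j<k_i}\xi_{ij}^2,$$

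in $C^2$ on bounded sets of $\xi$. After subtraction of a constant, $-\log R_w$ therefore converges to

$$\sum_iw_i\log\Big(\ell_{ik_i}(y_k)^2+\sum_{j<k_i}\xi_{ij}^2\Big).$$

This function has a nondegenerate minimum at $\xi=0$, which persists under small $C^2$ perturbations. Hence, for each fixed $w\in\Delta$, we have $\nu(w)\ge M$ for all sufficiently small $\epsilon$. Fatou's lemma completes the proof. $\square$

*Remark 1* By Lemma 2.1(b), the case $C=xx^T$ is the bound for the conjugate stated in Section 1. The case $C=I$ is the bound on the sphere. The number $M$ also occurs in a conjecture, discussed in [1], on the modes of a mixture of $m$ Gaussians in $n-1$ dimensions. Construction (11) is a version with flags of the hyperplane construction in that paper. The next proof uses an extra optimum at the center of a triangle, a phenomenon known for Gaussian mixtures [4].

**Theorem 2.2** *Let $m=3L$ with $L\ge1$, let $d=n-1\ge1$, and let $x\ne0$. There are positive-definite $A_i$ for which $x^Ty-f(y)$ has at least*

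$$[z^d]\,(1+3z+7z^2)^L$$

*strict local maximizers. For $m=n=3$ this number is $7$, whereas $M=6$. For every $L$, it is at least $(1.0009)^LM$ for some $n$ with $3\le n\le2L+1$.*

*Proof* By Lemma 2.1, it suffices to construct local minimizers of $\sum_i\log q_i$ on $x^Ty=1$, which we identify with $\mathbb R^d$.

Put $\varphi(\rho)=\log(1+\rho^2)$ and $c=17/18$. On the plane $\rho_1+\rho_2+\rho_3=3c$, the function $\sum_i\varphi(\rho_i)$ has four nondegenerate local minimizers. One is $(c,c,c)$, since $\varphi''(c)>0$. The other three are the permutations of $(2/3,2/3,3/2)$. Indeed, $\varphi'(2/3)=\varphi'(3/2)$, and the Hessian on the plane is the positive-definite form

$$\frac{90}{169}\Big(h_1^2+h_2^2-\frac49(h_1+h_2)^2\Big).$$

For $1\le l\le L$, choose generic affine functions $a_{l1},a_{l2},b_l$ on $\mathbb R^d$, and put $a_{l3}=-a_{l1}-a_{l2}$. Define

$$q_{li}=(a_{li}+c\epsilon b_l)^2+\epsilon^2b_l^2+\epsilon^4,\qquad i=1,2,3.$$

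For each $l$, select one of the following four types of equations, with $d$ equations in total. By genericity, the selected functions form affine coordinates. At their common zero no other $a_{li}$ or $b_l$ vanishes, except $a_{l3}$ in type (iv). Distinct selections thus give distinct points. Write $\bar b$ for the value of $b_l$ at the point, and rescale as indicated.

(i) Impose no equation. There is one such choice.

(ii) Impose $a_{li}=0$, for one of three values of $i$. With $a_{li}=\epsilon\xi$, we have $\epsilon^{-2}q_{li}\to(\xi+c\bar b)^2+\bar b^2$.

(iii) Impose $a_{li}=b_l=0$, for one of three values of $i$. With $b_l=\epsilon\xi'$ and $a_{li}=\epsilon^2(\xi-c\xi')$, we have $\epsilon^{-4}q_{li}=1+\xi^2+\xi'^2$.

(iv) Impose $a_{l1}=a_{l2}=0$. With $a_{li}=\epsilon\bar b(\rho_i-c)$ and $\sum_i\rho_i=3c$, we have $\epsilon^{-2}q_{li}\to\bar b^2(1+\rho_i^2)$ for all three $i$.

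All other factors converge to positive constants. After subtraction of a constant, $\sum_{l,i}\log q_{li}$ converges locally in $C^2$ to a sum of functions of disjoint groups of variables. Types (ii) and (iii) contribute one nondegenerate minimum each, and type (iv) contributes four. For small $\epsilon$ we obtain at least $[z^d](1+3z+3z^2+4z^2)^L$ nondegenerate local minimizers. They persist when we homogenize the factors and add a sufficiently small multiple of the identity to each matrix.

Finally,

$$\sum_{d\ge0}\binom{3L+d-1}{d}z^d=(1-z)^{-3L},$$

and $(1+3z+7z^2)(1-z)^3>1.0009$ at $z=1/20$. Hence some coefficient of $(1+3z+7z^2)^L$ is at least $(1.0009)^L$ times the corresponding value of $M$. Its index satisfies $2\le d\le2L$, because the two coefficients agree for $d=0,1$. $\square$

As a first application of the lemmas, we approximate the conjugate of the original product. Let $p$ and $R$ denote $p_w$ and $R_w$ for equal weights. When $C=xx^T$,

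$$p(s)=m\,e^{(s_1+\dots+s_m)/m}\,x^TA(s)^{-1}x.$$

**Theorem 2.3** *Let the $A_i$ be positive definite and $0<\varepsilon\le1/8$. Put $K=M(41/\varepsilon)^{(m-1)/2}$.*

(a) *For each nonzero $C\succeq0$, one trial of the sampling rule satisfies $p(s)\ge e^{-\varepsilon}\max R$ with probability at least $1/K$.*

(b) *There is a set $T\subset\mathbb R^r$ of at most $K$ points, depending only on the $A_i$ and $\varepsilon$, such that $\max_{s\in T}p(s)\ge e^{-\varepsilon}\max R$ for all nonzero $C\succeq0$.*

*In particular, for this set $T$ and $C=xx^T$,*

$$e^{-\varepsilon}f^*(x)\le c_m\Big(\max_{s\in T}p(s)\Big)^{m/(2m-1)}\le f^*(x)\qquad\text{for all }x\ne0.\tag{12}$$

*For each fixed $x\ne0$ and $0<\theta<1$, the outputs of $\lceil K\log(1/\theta)\rceil$ independent trials satisfy (12), in place of $T$, with probability at least $1-\theta$.*

*Proof* Use the norm $|h|=\max_{i\le m}h_i-\min_{i\le m}h_i$ on $\mathbb R^r$. A ball of radius $\rho$ has volume $m\rho^r$: splitting it according to the smallest coordinate gives $m$ unimodular images of a cube. Put $\delta=\sqrt{8\varepsilon}\le1$.

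Let $y$ be a local maximizer of $R$, and let $s=s_w(y)$ with equal weights $w$. Definition (4) gives $N_{s+h,y}\succeq e^{-|h|}N_{s,y}$. Lemmas 2.2 and 2.3 therefore imply

$$\sigma(s+h)\ge\frac{r!}{M}\,e^{-r|h|}\,2^{-r}m^{-m}.$$

Since $r!/m^r\ge e^{-r}$, the ball of radius $\delta/2$ around $s$ has probability at least

$$\frac1M\left(\frac{\delta}{4e^{3/2}}\right)^r=\frac1M\left(\frac{\varepsilon}{2e^3}\right)^{r/2}\ge\frac1K.\tag{13}$$

For $|h|\le\delta$, Hoeffding's lemma gives

$$p(s+h)\ge J_w(s+h,y)=R(y)\,\frac{\exp\big(\frac1m\sum_ih_i\big)}{\frac1m\sum_ie^{h_i}}\ge e^{-\delta^2/8}R(y)=e^{-\varepsilon}R(y).\tag{14}$$

Taking a global maximizer $y$ proves (a).

For (b), let $\Sigma$ consist of all points $s_w(y)$ obtained from global maximizers of $R$ as $C$ varies. The density $\sigma$ does not depend on $C$. By (13), a subset of $\Sigma$ with pairwise distances greater than $\delta$ has at most $K$ elements. Take a maximal such subset $T$. Every point of $\Sigma$ lies within $\delta$ of $T$, so (14) proves (b).

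The remaining assertions follow from (3) and the inequality $(1-1/K)^j\le e^{-j/K}$. $\square$

*Remark 2* After the $A_i$ have been factored, a trial and the evaluation of $p(s)$ for $C=xx^T$ take $O(n^3+mn^2)$ operations. This count is in exact arithmetic; we make no claim about bit complexity. For fixed $m$ and $\theta$, the number of trials is $O(n^{m-1}\varepsilon^{-(m-1)/2})$.

Estimate (13) holds at every local maximizer. No distribution can replace its lower bound by a number greater than $1/M$, since the $M$ maximizers in (11) become arbitrarily far apart in the variable $s$.

The second application uses the rank-sensitive bound $M_0$. Student-$t$ regression with fixed scale and degrees of freedom minimizes a sum of logarithms of quadratics. Uniform weights on the observations are those of the weighted likelihood bootstrap [13].

**Theorem 2.4** *Let $a_1,\dots,a_m$ span $\mathbb R^d$, where $m\ge2$ and $d\ge1$. Let $b\in\mathbb R^m$ and $\tau>0$. For $w$ uniform on $\Delta$, the expected number of local minimizers of*

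$$\beta\longmapsto\sum_{i=1}^mw_i\log\big(\tau^2+(b_i-a_i^T\beta)^2\big)$$

*is at most the number of $d$-element index sets $I$ for which $(a_i)_{i\in I}$ is a basis. For each choice of the $a_i$, this number is the supremum of the expectation over $b$ and $\tau$.*

*Proof* Write $y=(\beta,y_n)$, take $y^TCy=y_n^2$, and put

$$q_i(y)=\tau^2y_n^2+(b_iy_n-a_i^T\beta)^2.$$

For nonempty $I$, the rank of $\sum_{i\in I}A_i$ is $1+\operatorname{rank}(a_i)_{i\in I}$. The solutions of (7) are therefore exactly the indicator vectors of bases. Theorem 2.1 gives the upper bound.

For generic $b$, each basis $I$ determines a point at which precisely the residuals indexed by $I$ vanish. Near this point put $b_i-a_i^T\beta=\tau\xi_i$ for $i\in I$. After subtraction of a constant, the objective converges locally in $C^2$ to $\sum_{i\in I}w_i\log(1+\xi_i^2)$ as $\tau\to0$. Persistence of its nondegenerate minimum and Fatou's lemma prove sharpness. $\square$

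The points in the last proof are the exact fits to $d$ observations that are sampled in robust regression [14]. The sampling rule above can be viewed as an analogue of that practice for quadratic forms of arbitrary rank.

## 3 Conclusion

For a product of $m\ge2$ positive-definite quadratic forms in $n\ge2$ variables, we have determined the supremum of the average number of local maximizers in the conjugate problem. It is $\binom{m+n-2}{m-1}$, where the average is over uniformly distributed normalized exponents. For equal exponents, the same argument gives an approximate formula for the conjugate and a sampling method, whose sizes do not depend on the conditioning of the matrices.

We have not determined the largest number of isolated local maximizers for equal exponents. Theorem 2.2 shows that it can exceed the average bound by an exponential factor. It would be interesting to find its value, even for three factors.

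## References

[1] Améndola, C., Engström, A., Haase, C.: Maximum number of modes of Gaussian mixtures. *Inf. Inference* **9**, 587–600 (2020)

[2] Azaïs, J.-M., Wschebor, M.: *Level Sets and Extrema of Random Processes and Fields*. Wiley, Hoboken (2009)

[3] Buot, M.-L.G., Hoşten, S., Richards, D.St.P.: Counting and locating the solutions of polynomial systems of maximum likelihood equations, II: the Behrens–Fisher problem. *Statist. Sinica* **17**, 1343–1354 (2007)

[4] Carreira-Perpiñán, M.Á., Williams, C.K.I.: An isotropic Gaussian mixture can have more modes than components. Technical report, School of Informatics, University of Edinburgh (2003)

[5] Catanese, F., Hoşten, S., Khetan, A., Sturmfels, B.: The maximum likelihood degree. *Amer. J. Math.* **128**, 671–697 (2006)

[6] Chern, S.S., Lashof, R.K.: On the total curvature of immersed manifolds. *Amer. J. Math.* **79**, 306–318 (1957)

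[7] Edelman, A., Kostlan, E.: How many zeros of a random polynomial are real? *Bull. Amer. Math. Soc.* **32**, 1–37 (1995)

[8] Goyal, V., Ravi, R.: An FPTAS for minimizing a class of low-rank quasi-concave functions over a convex set. *Oper. Res. Lett.* **41**, 191–196 (2013)

[9] Grigoriev, D., Pasechnik, D.V.: Polynomial-time computing over quadratic maps I: sampling in real algebraic sets. *Comput. Complexity* **14**, 20–52 (2005)

[10] Hiriart-Urruty, J.-B.: Potpourri of conjectures and open questions in nonlinear analysis and optimization. *SIAM Rev.* **49**, 255–273 (2007)

[11] Kuno, T., Yajima, Y., Konno, H.: An outer approximation method for minimizing the product of several convex functions on a convex set. *J. Global Optim.* **3**, 325–335 (1993)

[12] Malajovich, G., Rojas, J.M.: High probability analysis of the condition number of sparse polynomial systems. *Theoret. Comput. Sci.* **315**, 525–555 (2004)

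[13] Newton, M.A., Raftery, A.E.: Approximate Bayesian inference with the weighted likelihood bootstrap. *J. Roy. Statist. Soc. Ser. B* **56**, 3–48 (1994)

[14] Rousseeuw, P.J., Leroy, A.M.: *Robust Regression and Outlier Detection*. Wiley, New York (1987)

[15] Xia, Y.: A note on Legendre–Fenchel conjugate of the product of two positive-definite quadratic forms. *J. Oper. Res. Soc. China* **1**, 333–338 (2013)

[16] Zhao, Y.B.: The Legendre–Fenchel conjugate of the product of two positive-definite quadratic forms. *SIAM J. Matrix Anal. Appl.* **31**, 1792–1811 (2010)

[17] Zhao, Y.B.: Convexity conditions and the Legendre–Fenchel transform for the product of finitely many positive definite quadratic forms. *Appl. Math. Optim.* **62**, 411–434 (2010)
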